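# On Removing the Residual Error of Distributed Sub-model Training: Complex Masks and Optimal Client Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-model training lets clients with little memory help to train a large network. It optimizes a masked objective, however, and its known guarantees contain a residual error that further training does not reduce. We show that this error can be removed by giving each kept unit a random complex phase. We construct a sparse mask whose moments all equal one, so that masked training is exactly unbiased for every entire loss. For deep analytic networks in the mean-field scaling, the expected update of a client of width $O(k)$ equals the full-model local SGD update up to an error $e^{-\Omega(k)}$, however wide the server model is. Clients of width $O(\log(1/\varepsilon))$ therefore reach an $\varepsilon$-stationary point of the original objective, or an $\varepsilon$-optimal point in the convex case. Unbiased real masks, such as inverted dropout, need width polynomial in $1/\varepsilon$. Finally, we prove that logarithmic width is necessary for every algorithm, already for logistic regression.

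## 1 Introduction

We study the problem

$$\min_{w\in\mathcal W}\ F(w):=\frac1N\sum_{i=1}^N f_i(w),\qquad f_i(w):=\mathbb E_{\xi\sim\mathcal D_i}[\ell(w;\xi)],\tag{1}$$

where $\mathcal W=[-B,B]^d$ and only client $i$ can sample from $\mathcal D_i$. In FedAvg [1], each client runs $K$ steps of SGD on its own copy of the model, and a server averages the results. If the model does not fit on a client, the server can send a sub-model instead, as in IST [2], HeteroFL [3] and FedRolex [4].

Deng, Qiao and Mahdavi [5] analyzed this scheme for random and rolling masks $m$. They showed that it optimizes the masked objective $\frac1N\sum_i\mathbb E f_i(m_i\odot w)$. Measured on $F$, their bounds contain a residual error, proportional to $\frac1N\sum_i d(1-p_i)$ when client $i$ keeps a fraction $p_i$ of the model. Related terms appear in [6–9], and Shulgin and Richtárik [10] proved that independent subnetwork training has an irreducible bias even on quadratics. This leaves a basic question open: *can clients that only ever run small sub-models solve the full problem (1), and how small can these sub-models be?*

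The obstacle is easy to see. Even for a quadratic in one variable, the masked and true objectives agree in general only if $\mathbb Em=\mathbb Em^2=1$. For a real mask this forces $m=1$. A complex mask, in contrast, can vanish with probability close to one and still satisfy $\mathbb Em^a=1$ for every integer $a\ge0$. Most of this paper turns that identity into a guarantee for deep networks. Their activations have poles or grow rapidly off the real axis, so the identity alone gives no useful bound.

**Contribution.** Our results are as follows.

- We construct the complex mask. Its variance is at most four times that of inverted dropout (Lemma 1).
- We prove that a client keeping at most $2k$ units per layer reproduces the whole local run of the full model in expectation, with error $e^{-\Omega(k)}$ in every coordinate (Theorem 1). This covers fully connected networks and residual networks with analytic blocks. The bound does not depend on the server's width.
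- We deduce convex and nonconvex rates for the original objective, with heterogeneous data and capacities (Theorems 2 and 3). Width $O(\log(1/\varepsilon))$ suffices, and the extra client updates are offset by their lower cost.
- We prove a matching lower bound for all algorithms (Theorem 4). For logistic regression with polynomially many samples, the optimal client width is $\Theta(B^2\log(1/\varepsilon))$.

The appendix contains further related work and all proofs.

## 2 Distributed Sub-model Training via Complex Masking

**Definition 1 (Complex mask).** For $p\in(0,1)$ put $s=p/(2-p)$. A variable $m\sim\mathrm{Cx}(p)$ is $0$ with probability $1-p$. Otherwise it is $e^{\mathrm i\theta}/s$, where $\theta\in[-\pi,\pi]$ has density

$$\frac{(1-s)(1+\cos\theta)}{2\pi(1-2s\cos\theta+s^2)}.$$

The law $\mathrm{Cx}(1)$ is the point mass at $1$.

**Lemma 1.** *Let $m\sim\mathrm{Cx}(p)$. Every function $h$ holomorphic on $\{|\zeta|<2/p\}$ satisfies*

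$$\mathbb E\,h(m)=h(1).$$

*Moreover, $\mathbb E|m|=2-p$, $\mathbb E|m|^2\le4/p$, $|m-1|\le2/p$ and $\mathbb E|m-1|^2\le4(1-p)/p$.*

Suppose that $\ell(\cdot;\xi)$ is entire, as it is for a GELU network with squared loss. With independent mask entries, Lemma 1 gives

$$\mathbb E\,\ell(m\odot w;\xi)=\ell(w;\xi),\qquad \mathbb E\,[m\odot\nabla\ell(m\odot w;\xi)]=\nabla\ell(w;\xi)$$

at every keep probability. A useful guarantee also needs a hard limit on the sub-model size, a variance bound, and a way to handle functions such as tanh and softmax. We now provide all three.

**The network.** There are layers of units $V_0,\dots,V_{D-1}$, of widths $M_0,\dots,M_{D-1}$, and an output unit $V_D=\{o\}$ that is always kept. Each unit has a state in $\mathbb C^q$, and $|\cdot|$ is the maximum norm. Under a mask $m=(m_v)$, the state of $u\in V_j$ and the loss are

$$z_u=x_u+\sum_{l<j}\frac1{M_l}\sum_{v\in V_l}m_v\,\phi_{uv}(z_v,w),\qquad \ell_m(w;\xi)=\psi(z_o;\xi).\tag{2}$$

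Here $x_u\in\mathbb R^q$ is the input that $\xi$ supplies to $u$, possibly zero. Units with $m_v=0$ are dropped and never computed. The full model is $\ell=\ell_{\mathbf 1}$, and its states are denoted by $z_u^*$.

To make the constants independent of width, we fix positive numbers $\pi_e$, $e\in[d]$, with sum one, and use the norm $\|w\|^2=\sum_e\pi_e|w_e|^2$. Gradients are taken in this metric, so $\nabla_e=\pi_e^{-1}\partial/\partial w_e$. This is the usual mean-field scaling of learning rates.

**Assumption 1 (Analyticity).** There are $\rho\in(0,1]$, open sets $\Omega_0,\dots,\Omega_D\subset\mathbb C^q$ and constants $A_{jl},\beta_{jl}$ with the following properties. Write $\mathcal W^+\subset\mathbb C^d$ for the open $\rho$-neighborhood of $\mathcal W$ in $\|\cdot\|_\infty$.

1. For all $w\in\mathcal W$, all $\xi$ and all $u\in V_j$, the closed $\rho$-ball around $z_u^*$ lies in $\Omega_j$.
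2. The loss $\psi(\cdot;\xi)$ is holomorphic on $\Omega_D$. For $u\in V_j$ and $v\in V_l$, the map $\phi_{uv}$ is holomorphic on $\Omega_l\times\mathcal W^+$. All these maps are real on real arguments, and
$$|\phi_{uv}|\le A_{jl},\qquad|\phi_{uv}(z,w)-\phi_{uv}(z',w')|\le\beta_{jl}|z-z'|+A_{jl}\|w-w'\|_\infty.$$

Call $(m,w,\xi)$ *admissible* if $w\in\mathcal W^+$, every layer satisfies $\frac1{M_l}\sum_{v\in V_l}|m_v|\le6$, and every computed state lies in the set $\Omega_j$ of its layer.

**Assumption 2 (Bounded gradient).** Each weight $e$ has a set $U(e)$ of at most two non-output units and is used only when all of them are kept. Writing $m_U=\prod_{u\in U}m_u$, every admissible triple satisfies $|\nabla_e\ell_m(w;\xi)|\le G\,|m_{U(e)}|$.

**Definition 2 (Sensitivity).** For $l<j$, define recursively $S_{jl}=A_{jl}+6\sum_{l<i<j}\beta_{ji}S_{il}$. Put

$$\Lambda_l=\frac{\max_{j>l}S_{jl}}\rho,\qquad\kappa=1+\sum_l\Lambda_l^2,\qquad\lambda=\frac{\rho}{48(1+\sum_l\Lambda_l)},\qquad L=\frac G\lambda.$$

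Lemma 3 shows that $L$ is a smoothness constant of each $f_i$. The next proposition verifies the assumptions for two standard families. In both, $\psi$ is holomorphic and $G_0$-Lipschitz on $\Omega_D$.

**Proposition 1.**

*(a) Fully connected networks. Let $q=1$, let the input states lie in $[-1,1]$, and let*

$$z_u=\frac1{M_{j-1}}\sum_{v\in V_{j-1}}m_vw_{uv}\sigma(z_v),\qquad u\in V_j,$$

*with $\sigma$ replaced by the identity on inputs. Suppose that $B,\beta\ge1$, that $\sigma$ is holomorphic with $|\sigma'|\le\beta$ on $\{|\operatorname{Im}z|<1\}$, and that $|\sigma(0)|\le\beta$. Put $H=12\beta B$. Both assumptions hold with $\rho=1/2$, $\Omega_l=\{|\operatorname{Im}z|<1,\ |z|<2H^l\}$, $\Lambda_l\le H^D$ and $G=DG_0H^D$.*

*(b) Residual networks. Let all units of layer $j$ share the state*

$$z_j=x+\frac1{DM}\sum_{l<j}\sum_{v\in V_l}m_v\,\phi(z_l,w_v),\qquad w_v\in\mathbb R^{d_0},$$

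*where $M_l=M$. Suppose that the full-model states satisfy Assumption 1(1) with a common set $\Omega$, and that $\phi$ satisfies Assumption 1(2) with both constants equal to $A$. Both assumptions hold with $\Lambda_l\le Ae^{6A}/(\rho D)$ and $G=d_0G_0Ae^{6A}$.*

Part (a) covers tanh, sigmoid, softplus, SiLU and GELU, with logistic loss or with squared loss and bounded labels. In part (b), $\phi$ can be any real-analytic map, such as a neuron or a softmax attention head, provided that the full-model states are bounded. For fixed $A$ and $\rho$, its constants are bounded independently of both width and depth.

**The algorithm.** Client $i$ has a capacity parameter $k_i\ge k$. It keeps each unit $v\in V_l$ with probability $p_v=\min\{1,k_i/M_l\}$. For a fully connected network, $\nabla\ell_m(w)=m\odot\nabla\ell(m\odot w)$, where $w_{uv}$ is multiplied by $m_v$. The local step below is thus the one in [5], with a different mask distribution.

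> **Algorithm 1: Complex Masked FedAvg**
>
> **Input:** $w_0\in\mathcal W$, capacities $k_1,\dots,k_N$, stepsize $\eta$.
>
> **For** $r=0,\dots,R-1$:
> 1. For each client, the server draws a fresh mask with independent entries $m_v\sim\mathrm{Cx}(p_v)$. It sends the nonzero entries and the coordinates $e$ of $w_r$ with $m_{U(e)}\ne0$.
> 2. Starting from $w^i_{r,0}=w_r$, client $i$ performs $K$ steps in complex arithmetic, with fresh samples $\xi^i_{r,t}\sim\mathcal D_i$:
> $$w^i_{r,t+1}=w^i_{r,t}-\eta\nabla\ell_m(w^i_{r,t};\xi^i_{r,t}).$$
> 3. The client returns $\Delta^i_r=\operatorname{Re}(w^i_{r,K}-w_r)$. If a layer has more than $2k_i$ kept units, or a computed state leaves its set $\Omega_j$, the run is cancelled and $\Delta^i_r=0$.
> 4. The server sets $w_{r+1}=\mathcal P_{\mathcal W}\big(w_r+\frac1N\sum_i\Delta^i_r\big)$, where $\mathcal P_{\mathcal W}$ is the projection onto $\mathcal W$.

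The server model stays real, and nobody evaluates the full network. Let

$$\gamma=\eta K,\qquad\omega=\max_e\prod_{u\in U(e)}p_u^{-1},\qquad\delta=3000\,qKD\kappa\,e^{-k/(200\kappa)},\tag{3}$$

where $\omega$ is computed at capacity $k$. It measures how much smaller a sub-model is than the full model. If all widths equal $M\ge k$, then $\omega=(M/k)^2$ in Proposition 1(a) with $D\ge2$, and $\omega=M/k$ in Proposition 1(b).

**Theorem 1 (Narrow clients simulate the full model).** *Let Assumptions 1 and 2 hold, with $k\ge32\kappa$ and $\gamma\le1/(4L\omega)$. Fix $w\in\mathcal W$ and any samples $\xi_0,\dots,\xi_{K-1}$. Let $\Delta^*$ be the displacement produced by $K$ steps of unmasked SGD from $w$ on these samples. Let $\Delta$ be the vector returned by a client of Algorithm 1 from the same point on the same samples. Then, with expectation over the mask only,*

$$\|\mathbb E\Delta-\Delta^*\|_\infty\le\gamma G\delta,\qquad\mathbb E\|\Delta\|^2\le16\gamma^2G^2\omega.$$

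The proof starts from the all-ones mask and reveals its entries one at a time, from the top layer down. By Lemma 1, the states and the client's entire local run are martingales for as long as they remain holomorphic. The states have increments of order $1/k$, so they leave the region of holomorphy with probability $e^{-\Omega(k)}$. In this order, only kept units can move. This is why the server's width does not enter $\delta$.

### 2.1 Convergence in Convex Setting

**Theorem 2.** *Under the conditions of Theorem 1, suppose that each $f_i$ is convex on $[-B-\lambda,B+\lambda]^d$. Then $\bar w=\frac1R\sum_{r=1}^Rw_r$ satisfies*

$$\mathbb EF(\bar w)-\min_{\mathcal W}F\le\frac{2B^2}{\gamma R}+\frac{16\gamma G^2\omega}N+L\gamma^2G^2+2BG\delta.$$

*For the best permitted $\gamma$, the right side is*

$$O\left(BG\sqrt{\frac\omega{NR}}+\frac{(LG^2B^4)^{1/3}}{R^{2/3}}+\frac{LB^2\omega}R+BG\delta\right).$$

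**■ Comparison to existing works.** The residual in [5] depends on the fraction of the model that a client drops, and is small only when clients hold nearly all of it. Here it decays exponentially in the number of units that a client keeps, even when their fraction tends to zero. The assumptions differ: [5] treats general smooth functions, whereas we use the structure of the network. Proposition 2 shows that some structure is indispensable.

### 2.2 Convergence in Nonconvex Setting

We measure stationarity by the gradient mapping

$$\mathcal G(w)=2L\Big(w-\mathcal P_{\mathcal W}\big(w-\tfrac1{2L}\nabla F(w)\big)\Big).$$

It equals $\nabla F(w)$ whenever the projection is inactive. Let $F_0=F(w_0)-\min_{\mathcal W}F$.

**Theorem 3.** *Under the conditions of Theorem 1,*

$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\mathcal G(w_r)\|^2\le9\left(\frac{F_0}{\gamma R}+\frac{16L\gamma G^2\omega}N+2L^2\gamma^2G^2+2G^2\delta^2\right).$$

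*For the best permitted $\gamma$, the right side is*

$$O\left(G\sqrt{\frac{LF_0\,\omega}{NR}}+\Big(\frac{GLF_0}R\Big)^{2/3}+\frac{LF_0\,\omega}R+G^2\delta^2\right).$$

*In particular, for $\varepsilon\le G$, the condition*

$$k\ge200\,\kappa\log(3000\,qKD\kappa G/\varepsilon)$$

*suffices to reach an $O(\varepsilon)$-stationary point of $F$, for all server widths.*

**■ Comparison to existing works.** The analyses in [5, 11] give stationarity for the masked objective, and those in [6–9] leave an error caused by masking. For wide networks, [12, 13] identify limits in which dropout becomes equivalent to masking only the gradient. In [12], the dropout penalty has weight $1/k$ when $k$ units are kept. Theorem 3 is nonasymptotic, and its dependence on $k$ is exponential.

**■ On the total cost.** The leading term requires $\omega$ times as many client updates as the same bound for unmasked FedAvg. In the two equal-width families above, each update uses $O(1/\omega)$ times the arithmetic and communication. The leading total cost is therefore unchanged up to a constant. We do not claim an additional speedup in $K$, since local steps do not average out the mask noise.

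## 3 On the Optimality of Logarithmic Width

We first show that neither the usual real masks nor smoothness alone can give such a result. Write $\langle w,x\rangle=\frac1M\sum_vw_vx_v$ for the network of depth one.

**Proposition 2.**

*(a) There is a least-squares problem $F(w)=\mathbb E(\langle w,x\rangle-y)^2$ on $[-1,1]^M$, with $|x_v|,|y|\le1$, that has the following property. Let $m$ be any square-integrable real mask, independent of the data, with $\mathbb Em=\mathbf 1$ and at most $k$ nonzero entries in expectation. Then every minimizer of $\mathbb EF(m\odot w)$ has excess risk at least $\frac1{16}\big((k+1)^{-2}-M^{-1}\big)$.*

*(b) There are two $2$-smooth, $\frac12$-strongly convex functions that agree near every vector with at most $d/2$ nonzero entries, but have no common $c$-optimal point in $[-2,2]^d$. Here $\pi_e=1/d$ and $c>0$ is an absolute constant.*

Thus unbiased real masks need $k=\Omega(\varepsilon^{-1/2})$ on wide models.

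Next we allow arbitrary algorithms. A *$(k,T)$-algorithm* draws $T$ independent samples. From each it reads the label and at most $k$ input coordinates, chosen adaptively. It has unlimited computation and outputs a point $\hat w\in\mathcal W$. This includes every method that uses a fresh sample for each evaluation of a sub-model of width $k$, whatever its masks, local updates and aggregation rule. Algorithm 1 with equal capacities is a $(2k,NKR)$-algorithm.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds. Let $B,T\ge2$ and $k\ge1$, and let $M\ge\max\{200k,B\}$ be even. For every $(k,T)$-algorithm there is a distribution on $[-1,1]^M\times\{\pm1\}$ for which $F(w)=\mathbb E\log(1+e^{-y\langle w,x\rangle})$ satisfies*

$$\mathbb EF(\hat w)-\min_{\mathcal W}F\ \ge\ c\exp\left(-\frac CB\sqrt{k\min\{k,\log T\}}\right).$$

For small $\varepsilon$, excess risk $\varepsilon$ therefore requires $k=\Omega(B\log(1/\varepsilon))$ with any number of samples. With $\mathrm{poly}(1/\varepsilon)$ samples it requires $k=\Omega(B^2\log(1/\varepsilon))$.

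On this problem $\kappa=O(B^2)$. Theorem 2 with $N=K=1$ reaches excess risk $\varepsilon$ with $k=O(B^2\log(B/\varepsilon))$ and $T=\mathrm{poly}(B)\,M/\varepsilon^2$. For $M\le\mathrm{poly}(1/\varepsilon)$, the two bounds on the width agree up to a constant factor.

**Remark 1 (Scaling and depth).** The scaling $1/\sqrt M$ corresponds to $B=\sqrt M$. Theorem 4 then gives error at least $c\exp(-C\sqrt{\log T})$ whenever $k\le M/200$. No such algorithm has a polynomial worst-case rate, so a restriction on the scaling is necessary. Also, a depth-$D$ network with identity activation realizes exactly the linear predictors with weights in $[-B^D,B^D]$. Theorem 4 applies to minimizing its risk with $B^D$ in place of $B$. This is the same type of dependence on depth as in Proposition 1(a).

## 4 Conclusions & Directions for Future Work

For analytic networks in the mean-field scaling, a change of mask distribution makes the residual error of sub-model training exponentially small in the client width. The resulting logarithmic width is optimal.

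Several questions remain. Our assumptions exclude ReLU and require bounded weights. The constants are not optimized, and we have not tested the method experimentally. Masks are drawn afresh in every round, and it would be useful to combine complex phases with the rolling schedule of [4, 5]. Finally, Theorem 4 concerns stochastic oracles. It does not cover clients that keep one example and pass it through many sub-models.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] B. Yuan et al. Distributed learning of deep neural networks using independent subnet training. arXiv:1910.02120.

[3] E. Diao, J. Ding, V. Tarokh. HeteroFL: Computation and communication efficient federated learning for heterogeneous clients. arXiv:2010.01264.

[4] S. Alam, L. Liu, M. Yan, M. Zhang. FedRolex: Model-heterogeneous federated learning with rolling sub-model extraction. arXiv:2212.01548.

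[5] Y. Deng, F. Qiao, M. Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132.

[6] H. Zhou, T. Lan, G. Venkataramani, W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. NeurIPS, 2023.

[7] F. Wu et al. FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction. arXiv:2407.19389.

[8] F. Liao, A. Kyrillidis. On the convergence of shallow neural network training with randomly masked neurons. arXiv:2112.02668.

[9] Y. Afzal, J. D. Deng, H. Zhang. FedFIbOS: Fisher importance based optimal submodelling for heterogeneous federated learning. arXiv:2609.19559.

[10] E. Shulgin, P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484.

[11] Y. Demidovich, G. Malinovsky, E. Shulgin, P. Richtárik. MAST: Model-agnostic sparsified training. arXiv:2311.16086.

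[12] L. Chizat, P. Marion, Y. Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554.

[13] J. Maass, L. Chizat. Dropout and random gradient masking are asymptotically equivalent in large ResNets. arXiv:2607.16761.

[14] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Communications in Statistics – Theory and Methods, 1989.

[15] S. J. Novick, L. A. Stefanski. Corrected score estimation via complex variable simulation extrapolation. JASA, 2002.

[16] N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir. Online learning of noisy data. IEEE Transactions on Information Theory, 2011.

[17] E. Hazan, T. Koren. Linear regression with limited observation. ICML, 2012.

[18] O. Manita et al. Universal approximation in dropout neural networks. JMLR, 2022.

[19] Optical phase dropout in diffractive deep neural network. arXiv:2011.14130.

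[20] B. Bullins, E. Hazan, T. Koren. The limits of learning with missing data. NeurIPS, 2016.

[21] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.

[22] A. Bogdanov, C. Williamson. Approximate bounded indistinguishability. ICALP, 2017.

[23] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.

[24] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM Journal on Optimization, 2019.

[25] D. A. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

# Appendix

**Organization.** Appendix A discusses further related work. Appendix B proves Lemma 1, Theorem 1 and Proposition 1. Appendix C proves the convergence theorems, and Appendix D proves the lower bounds.

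## A Additional Related Works

**Unbiased estimation of nonlinear functions.** The closest precedent for our mask is the use of imaginary Gaussian noise to cancel Gaussian measurement error inside an entire function [14, 15]. Here the error is the deletion of a unit, so the distribution must have a large atom at zero. We obtain it from the classical fact, a form of Harnack's inequality, that one harmonic measure of a disc dominates a multiple of another.

For linear predictors, [16, 17] estimate analytic functions through randomly truncated Taylor series. Signed combinations of sub-networks can undo dropout, at a cost exponential in the number of edges [18]. Phase dropout has also been used in complex-valued optical networks [19], for a different purpose.

**Learning from few attributes.** Bullins, Hazan and Koren [20] proved that observing few attributes per example limits the attainable precision for several losses. Theorem 4 uses their observation model and the method of moment matching [21]. The scale $\sqrt{k\log T}$ also occurs in approximate bounded indistinguishability [22] and in estimating mixtures of binomials [23].

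**Optimization.** Given Theorem 1, the convergence proofs use standard tools. The nonconvex proof follows the Moreau envelope argument of [24].

## B Proof of the Simulation Theorem

### B.1 Proof of Lemma 1

The case $p=1$ is trivial. Otherwise, let $P_s(\theta)=(1-s^2)/(1-2s\cos\theta+s^2)$ be the Poisson kernel. Since $p=2s/(1+s)$,

$$P_s(\theta)-(1-p)=p\,\frac{(1-s)(1+\cos\theta)}{1-2s\cos\theta+s^2}.$$

The kernel has mean one, so the density in Definition 1 integrates to one. For integers $a\ge1$,

$$\mathbb Em^a=\frac{s^{-a}}{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ia\theta}\big(P_s(\theta)-(1-p)\big)\,d\theta=s^{-a}s^a=1.$$

The Taylor series of $h$ converges uniformly on the disc of radius $1/s<2/p$. Taking expectations term by term gives $\mathbb Eh(m)=h(1)$.

The remaining claims follow from $|m|\in\{0,(2-p)/p\}$ and from $\mathbb E|m-1|^2=\mathbb E|m|^2-1=(1-p)(4-p)/p$. ∎

### B.2 Perturbation lemmas

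Both $\delta$ and $\omega$ are nonincreasing in $k$, so we may assume that the client has capacity exactly $k$. Write $p_l$ for the keep probability in layer $l$. If $p_l<1$, then $p_lM_l=k$. We use repeatedly that $2\Lambda_l\le\kappa\le k/32$.

Fix $w\in\mathcal W$ and $\xi_0,\dots,\xi_{K-1}$. Call a complex mask *bounded* if $|m_v|\le2/p_v$ for all $v$ and every layer average of $|m_v|$ is at most $6$. Call it *$a$-close* if it is bounded and, at weights $w$ and on each of the $K$ samples, every computed state is within distance $a$ of its full-model value.

**Lemma 2.**

*(a) Let $m$ be $\rho/2$-close, with $m_v=1$ for some $v\in V_l$ with $p_l<1$. Let $m(\zeta)$ be $m$ with $m_v$ replaced by $\zeta$. If $m(\zeta)$ is bounded, then no state moves by more than $\rho\Lambda_l|\zeta-1|/M_l$, and $m(\zeta)$ is $3\rho/4$-close.*

*(b) If $m$ is $3\rho/4$-close and $w'\in\mathbb C^d$ satisfies $\|w'-w\|_\infty\le2\lambda$, then each $(m,w',\xi_t)$ is admissible.*

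*Proof.* Let $E_j$ be the largest change of a computed state in layer $j$. We use induction on $j$. At each stage, the bounds for lower layers keep their states in the sets $\Omega_i$, so Assumption 1 applies.

(a) We have $E_j=0$ for $j\le l$. For $j>l$, equation (2) gives

$$E_j\le A_{jl}\frac{|\zeta-1|}{M_l}+6\sum_{l<i<j}\beta_{ji}E_i\le S_{jl}\frac{|\zeta-1|}{M_l}.$$

Since $|\zeta-1|\le3/p_l$, this is at most $3\rho\Lambda_l/k\le\rho/4$.

(b) Since $2\lambda<\rho$, we have $w'\in\mathcal W^+$. Equation (2) gives

$$E_j\le6\sum_{l<j}(\beta_{jl}E_l+2\lambda A_{jl})\le12\lambda\sum_{l<j}S_{jl}\le\rho/4.$$

Every computed state thus lies in the closed $\rho$-ball around its full-model value at $w$. ∎

**Lemma 3.** *Each $f_i$ is $L$-smooth on $[-B-\lambda,B+\lambda]^d$.*

*Proof.* Take a point of this box. By Lemma 2(b) with $m=\mathbf 1$ and Assumption 2, the gradient $\nabla\ell(\cdot;\xi)$ is holomorphic and satisfies $\|\nabla\ell\|_\infty\le G$ on the complex $\|\cdot\|_\infty$-ball of radius $\lambda$ around that point. Cauchy's estimate gives $\|\nabla^2\ell\,h\|_\infty\le(G/\lambda)\|h\|_\infty$ for all $h$. Hence every eigenvalue of $\nabla^2\ell$ has modulus at most $L$.

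The Hessian is self-adjoint for the inner product of $\|\cdot\|$, so its operator norm is at most $L$. Taking expectations over $\xi$ completes the proof. ∎

### B.3 Proof of Theorem 1

**Step 1: the size of an update.** For a bounded mask, $|m_{U(e)}|\le4\omega$. As long as the forward passes are admissible, Assumption 2 keeps the local iterates within $4\gamma G\omega\le\lambda$ of $w$ in $\|\cdot\|_\infty$.

A run that is not cancelled has layer averages at most $4$. By induction on the local steps, all its passes are admissible. Therefore, whether or not the run is cancelled,

$$|\Delta_e|\le\gamma G\,|m_{U(e)}|.\tag{4}$$

By Lemma 1, $\mathbb E|m_{U(e)}|^2\le16\omega$. This proves the second claim of the theorem.

For any $3\rho/4$-close mask, Lemma 2(b) and the same induction show that all $K$ passes are admissible. Let $\Phi(m)\in\mathbb C^d$ be the displacement after these $K$ steps. Then

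$$|\Phi_e(m)|\le\gamma G\,|m_{U(e)}|,\qquad\Phi(\mathbf 1)=\Delta^*.\tag{5}$$

**Step 2: revealing the mask.** List the units with $p_v<1$ as $v_1,\dots,v_{n_*}$, in decreasing order of layer. Let $m^n$ agree with the random mask $m$ on $v_1,\dots,v_n$ and equal $1$ elsewhere. Let $\mathcal F_n$ be generated by these $n$ entries.

Let $\tau$ be the first $n$ at which some layer has more than $2k$ revealed nonzero entries, or $m^n$ is not $\rho/2$-close. Put $\tau=\infty$ if there is no such $n$. Clearly $\tau\ge1$.

Suppose that $n<\min\{\tau,n_*\}$ and $v=v_{n+1}\in V_l$. Replace the entry of $m^n$ at $v$ by any $\zeta$ with $|\zeta|<2/p_l$. The average of layer $l$ is then at most

$$\frac{(2k+1)(2/p_l)+M_l}{M_l}\le6.$$

So $m^n(\zeta)$ is bounded, and Lemma 2(a) shows that it is $3\rho/4$-close.

By Lemma 2(b), the states and the loss are jointly holomorphic in $(\zeta,w')$ for $|\zeta|<2/p_l$ and $\|w'-w\|_\infty<2\lambda$. This includes $\zeta=0$, because $z_v$ does not depend on $\zeta$. The gradient in $w'$ is then holomorphic as well. Composing $K$ steps shows that $\zeta\mapsto\Phi(m^n(\zeta))$ is holomorphic on the disc.

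By Lemma 1, $\Phi(m^{n\wedge\tau})$ is a martingale, and hence

$$\mathbb E\,\Phi(m^{n_*\wedge\tau})=\Delta^*.\tag{6}$$

Likewise, up to time $\tau$, the increment of every computed state at weights $w$ has conditional mean zero.

**Step 3: reduction to a stopping probability.** Fix $e$ and write $U=U(e)$. On $\{\tau=\infty\}$, the run is not cancelled and $\Delta=\operatorname{Re}\Phi(m)$. Since $\Delta^*$ is real, (4)–(6) give

$$|\mathbb E\Delta_e-\Delta^*_e|\le\gamma G\,\mathbb E\big[(|m_U|+|m^\tau_U|)\,\mathbb 1\{\tau<\infty\}\big].$$

Every unrevealed entry has $\mathbb E|m_v|\ge1$. Thus $|m^\tau_U|\le\mathbb E[\,|m_U|\mid\mathcal F_\tau]$ on $\{\tau<\infty\}$.

Let $\mathbb P_U$ be the law of the mask conditioned on keeping all units of $U$. A kept entry has constant modulus, and $\mathbb E|m_U|\le4$. Therefore

$$|\mathbb E\Delta_e-\Delta^*_e|\le2\gamma G\,\mathbb E\big[|m_U|\,\mathbb 1\{\tau<\infty\}\big]\le8\gamma G\,\mathbb P_U(\tau<\infty).\tag{7}$$

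**Step 4: bounding the stopping probability.** Under $\mathbb P_U$ the entries remain independent, and those outside $U$ keep their laws.

In a layer with $p_l<1$, the number of kept units is dominated by $2$ plus a binomial variable of mean $k$. By Chernoff's bound, some layer exceeds $2k$ with probability at most $De^{-k/12}$.

By Step 2, $m^\tau$ is bounded. The only other way to stop is therefore that a state deviates by more than $\rho/2$. A unit in layer $j$ has its full-model state until an entry below layer $j$ is revealed. By then it is known whether the unit is kept. Under $\mathbb P_U$, the expected number of kept units in layers $1,\dots,D$ is at most $(D-1)k+3\le Dk$.

Condition on the entries in layers $j$ and above. Fix a kept unit of layer $j$, one of its $q$ coordinates, and one of the $K$ samples. By Lemmas 1 and 2(a), each increment of this coordinate up to time $\tau$ has modulus at most

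$$b:=\rho\kappa/k\le\rho/32.$$

The steps belonging to $U$ contribute at most $\rho/16$ in total. The other steps form a martingale whose total conditional variance is at most

$$\sum_{l:\,p_l<1}M_l\cdot\frac{\rho^2\Lambda_l^2}{M_l^2}\cdot\frac4{p_l}\le V:=\frac{4\rho^2\kappa}k.$$

A deviation above $\rho/2$ forces the real or imaginary part of this martingale to exceed $7\rho/(16\sqrt2)>0.3\rho$ in absolute value.

Freedman's inequality [25] states that a real martingale started at zero, with increments bounded by $b$ and total conditional variance at most $V$, reaches level $x>0$ with probability at most $\exp(-x^2/(2V+2bx))$. Applying it to both signs of both parts bounds the probability of the deviation by $4e^{-k/(100\kappa)}$. A union bound now gives

$$\mathbb P_U(\tau<\infty)\le De^{-k/12}+4qKDk\,e^{-k/(100\kappa)}\le370\,qKD\kappa\,e^{-k/(200\kappa)},$$

where we used $ke^{-k/(200\kappa)}\le74\kappa$. Substituting this into (7) proves the first claim. ∎

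### B.4 Proof of Proposition 1

(a) On the strip, $|\sigma(z)|\le\beta(1+|z|)$. By induction, the full-model states in layer $l$ are real and have modulus at most $H^l$. This gives Assumption 1(1).

On $\Omega_l\times\mathcal W^+$ we have $|\sigma(z)|\le3\beta H^l$ and $|w_{uv}|\le2B$. We may therefore take $A_{l+1,l}=H^{l+1}/2$ and $\beta_{l+1,l}=H/6$, with all other constants zero. Then $S_{jl}=H^j/2$ and $\Lambda_l=H^D$.

For $e=(u,v)\in V_j\times V_{j-1}$, take $U(e)=\{u,v\}\setminus\{o\}$ and $\pi_e=1/(DM_jM_{j-1})$. With the conventions $M_D=1$ and $m_o=1$, the chain rule gives, on admissible triples,

$$\Big|\frac{\partial z_u}{\partial w_e}\Big|\le\frac{|m_v|H^j}{M_{j-1}},\qquad\Big|\frac{\partial z_o}{\partial z_u}\Big|\le\frac{|m_u|H^{D-j}}{M_j}.$$

Multiplying their product by $G_0/\pi_e$ gives Assumption 2.

(b) Take $\phi_{uv}=\phi(\cdot,w_v)/D$ and $A_{jl}=\beta_{jl}=A/D$. Then

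$$S_{jl}=\frac AD\Big(1+\frac{6A}D\Big)^{j-l-1}\le\frac{Ae^{6A}}D.$$

For a coordinate $e$ of $w_v$, with $v\in V_l$, take $U(e)=\{v\}$ and $\pi_e=1/(DMd_0)$. The direct effect of $w_e$ on each later state has derivative at most $A|m_v|/(DM)$. The recursion defining $S$ then gives $|\partial z_o/\partial w_e|\le S_{Dl}|m_v|/M$. Multiplying by $G_0/\pi_e$ gives Assumption 2. ∎

## C Proof of Convergence of Complex Masked FedAvg

Condition on $w=w_r$, and write $w^+=w_{r+1}=\mathcal P_{\mathcal W}(w-\gamma g)$ with $g=-\frac1{\gamma N}\sum_i\Delta^i_r$. Let $\tilde w^i_t$ be the unmasked local iterates on the same samples. They are real and satisfy $\|\tilde w^i_t-w\|_\infty\le\gamma G\le\lambda$. Define

$$\bar g=\frac1{NK}\sum_{i,t}\mathbb E\nabla f_i(\tilde w^i_t).$$

Each sample is independent of the iterate at which it is used, and the clients are independent. Theorem 1 and $\|\cdot\|\le\|\cdot\|_\infty$ therefore give

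$$g=\bar g+b+n,\qquad\|b\|\le G\delta,\qquad\mathbb En=0,\qquad\mathbb E\|n\|^2\le\frac{16G^2\omega}N,\tag{8}$$

where $\bar g$ and $b$ are deterministic given $w$.

### C.1 Proof of Convex Setting (Theorem 2)

Let $w^*$ minimize $F$ on $\mathcal W$. For $z\in\mathcal W$ and $x=\tilde w^i_t$, convexity and Lemma 3 give

$$f_i(z)-f_i(w^*)\le\langle\nabla f_i(x),z-w^*\rangle+\tfrac L2\|z-x\|^2.$$

Average over $i$ and $t$, and take expectations. For every $z\in\mathcal W$,

$$F(z)-F(w^*)\le\langle\bar g,z-w^*\rangle+L\|z-w\|^2+L\gamma^2G^2.$$

Set $z=w^+$ and substitute $\bar g=g-b-n$. The projection inequality, Cauchy–Schwarz and Young's inequality give, respectively,

$$\langle g,w^+-w^*\rangle\le\frac{\|w-w^*\|^2-\|w^+-w^*\|^2-\|w^+-w\|^2}{2\gamma},$$

$$-\langle b,w^+-w^*\rangle\le2BG\delta,\qquad-\langle n,w^+-w\rangle\le\gamma\|n\|^2+\frac{\|w^+-w\|^2}{4\gamma}.$$

Also $\mathbb E\langle n,w-w^*\rangle=0$ and $L\le1/(4\gamma)$. Hence

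$$\mathbb EF(w^+)-F(w^*)\le\frac{\|w-w^*\|^2-\mathbb E\|w^+-w^*\|^2}{2\gamma}+\frac{16\gamma G^2\omega}N+L\gamma^2G^2+2BG\delta.$$

Sum over rounds, and use $\|w_0-w^*\|\le2B$ and Jensen's inequality. This proves the first bound. For the second, take

$$\gamma=\min\left\{\frac1{4L\omega},\ \frac BG\sqrt{\frac N{\omega R}},\ \Big(\frac{B^2}{LG^2R}\Big)^{1/3}\right\}.\qquad∎$$

### C.2 Proof of Nonconvex Setting (Theorem 3)

By (8) and Lemma 3, $g=\nabla F(w)+b'+n$ with $\|b'\|\le G\delta+L\gamma G$. Define

$$\varphi(w)=\min_{z\in\mathcal W}\{F(z)+L\|z-w\|^2\},$$

and let $\hat w$ be the minimizer. Its optimality condition says that, for every $a>0$,

$$\hat w=\mathcal P_{\mathcal W}\big(\hat w-a\nabla F(\hat w)-2La(\hat w-w)\big).\tag{9}$$

Take $a=\gamma$. Since the projection is nonexpansive,

$$\|w^+-\hat w\|\le\big\|(1-2L\gamma)(w-\hat w)-\gamma(\nabla F(w)-\nabla F(\hat w))-\gamma b'-\gamma n\big\|.$$

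Smoothness and convexity of the square then give

$$\begin{aligned}\mathbb E\|w^+-\hat w\|^2&\le\big((1-L\gamma)\|w-\hat w\|+\gamma\|b'\|\big)^2+\gamma^2\mathbb E\|n\|^2\\&\le(1-L\gamma)\|w-\hat w\|^2+\frac\gamma L\|b'\|^2+\gamma^2\mathbb E\|n\|^2.\end{aligned}$$

Since $\varphi(w^+)\le F(\hat w)+L\|w^+-\hat w\|^2$,

$$\mathbb E\varphi(w^+)\le\varphi(w)-\gamma L^2\|w-\hat w\|^2+\gamma\|b'\|^2+L\gamma^2\mathbb E\|n\|^2.\tag{10}$$

Taking $a=1/(2L)$ in (9) gives $\hat w=\mathcal P_{\mathcal W}(w-\nabla F(\hat w)/(2L))$. This point is within $\|w-\hat w\|/2$ of $\mathcal P_{\mathcal W}(w-\nabla F(w)/(2L))$. Hence $\|\mathcal G(w)\|\le3L\|w-\hat w\|$.

Sum (10) over rounds, and use $\varphi(w_0)\le F(w_0)$ and $\varphi\ge\min_{\mathcal W}F$. This proves the first bound. For the second, take

$$\gamma=\min\left\{\frac1{4L\omega},\ \sqrt{\frac{NF_0}{LG^2\omega R}},\ \Big(\frac{F_0}{L^2G^2R}\Big)^{1/3}\right\}.$$

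Finally, the stated condition on $k$ implies $k\ge32\kappa$ and $G\delta\le\varepsilon$. ∎

## D Proof of Lower Bounds

### D.1 Proof of Proposition 2

(a) Let the $x_v$ be independent and uniform on $\{0,1\}$, and let $y=1/4$. With $\mu=\frac1M\sum_vw_v$,

$$F(w)=\Big(\frac\mu2-\frac14\Big)^2+\frac1{4M^2}\sum_vw_v^2.$$

Taking $w=\frac12\mathbf 1$ shows that $\min F\le1/(16M)$.

Put $p_v=\mathbb P(m_v\ne0)$. Then $\mathbb Em_v^2\ge1/p_v$ and $\sum_vp_v\le k$. The masked objective is $(\mu/2-1/4)^2+Q(w)$, where $Q$ is a quadratic form. By Cauchy–Schwarz,

$$Q(w)\ge\frac1{4M^2}\sum_v\frac{w_v^2}{p_v}\ge\frac{\mu^2}{4k}.$$

At a minimizer $w$, the derivative of the masked objective along $t\mapsto tw$ is nonpositive at $t=1$. That is, $(\mu/2-1/4)\mu+2Q(w)\le0$. It follows that $\mu\le k/(2(k+1))$, and so $F(w)\ge1/(16(k+1)^2)$.

(b) Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1/4,\infty)$. Put

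$$F_\pm(w)=\tfrac12\|w-\mathbf 1\|^2\pm c_1\langle w-\mathbf 1,\mathbf 1\rangle\,\chi(\|w-\mathbf 1\|^2).$$

For a small absolute constant $c_1$, both functions are $2$-smooth and $\frac12$-strongly convex. A vector with at most $d/2$ nonzero entries has $\|w-\mathbf 1\|^2\ge1/2$, so the functions agree near it.

Since $\nabla F_\pm(\mathbf 1)=\pm c_1\mathbf 1$, every $w$ with $\pm\langle w-\mathbf 1,\mathbf 1\rangle\ge0$ satisfies $F_\pm(w)\ge F_\pm(\mathbf 1)\ge\min F_\pm+c_1^2/4$. Every $w$ lies in one of these two half-spaces. ∎

### D.2 Proof of Theorem 4

Let $\psi(u)=\log(1+e^{-u})$ and $Q(u)=u\psi'(u)$. We first construct a signed measure that annihilates polynomials of low degree but not $Q$.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. For every $n\ge1$ there is an even real function $\nu$ on the integers, supported in $[-3n,3n]$, such that:*

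1. *$\nu(0)=1$ and $\sum_j|\nu(j)|(1+|j|)\le C_0$;*
2. *$\sum_j\nu(j)P(j)=0$ for every polynomial $P$ of degree at most $2n$;*
3. *$\sum_j\nu(j)Q(aj)\le-2e^{-\pi^2/a}$ for every $a>0$.*

*Proof.* Let $\mathcal S=\{1,3\}\cup\{2,4,\dots,2n\}$. Define $\nu$ by the partial fraction expansion

$$\frac1{z\prod_{s\in\mathcal S}(1-z^2/s^2)}=\sum_j\frac{\nu(j)}{z-j}.\tag{11}$$

Then $\nu(0)=1$ and $\nu(\pm s)=-\frac12\prod_{s'\in\mathcal S\setminus\{s\}}(1-s^2/s'^2)^{-1}$. The left side of (11) is $O(|z|^{-2n-5})$ at infinity. Expanding the right side in powers of $1/z$ proves item 2.

For $s\in\{1,3\}$, the products $\prod_{i\le n}(1-s^2/(4i^2))$ are nonzero and converge to $\sin(\pi s/2)/(\pi s/2)\ne0$. Hence $\nu(1)$ and $\nu(3)$ are bounded uniformly in $n$. For $s=2j$,

$$\prod_{i\le n,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(n-j)!\,(n+j)!}{2(n!)^2}\ge\frac12.$$

Thus $|\nu(2j)|\le|1-4j^2|^{-1}|1-4j^2/9|^{-1}=O(j^{-4})$, which proves item 1.

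Multiply (11) by $z$ and set $z=\mathrm iy$ with $y>0$. Since $\nu$ is even,

$$\sum_j\nu(j)\frac{y^2}{y^2+j^2}=\prod_{s\in\mathcal S}\Big(1+\frac{y^2}{s^2}\Big)^{-1}\ge\frac{\pi y}{\sinh\pi y}\ge e^{-\pi y}.\tag{12}$$

The partial fraction expansion of $\tanh$ gives

$$Q(u)=-\frac u2+\frac u2\tanh\frac u2=-\frac u2+2\sum_{i\ge1\text{ odd}}\Big(1-\frac{\pi^2i^2}{\pi^2i^2+u^2}\Big).$$

Set $u=aj$ and sum against $\nu$. The linear and constant terms vanish by item 2. By (12) with $y=\pi i/a$, the $i$th term contributes at most $-2e^{-\pi^2i/a}$. Keeping only $i=1$ proves item 3. ∎

**Lemma 5.** *Let $x$ be uniform among the vectors of $\{\pm1\}^M$ with mean $\theta$. For $1\le j\le M$, the moment $\mathcal K_j(\theta)=\mathbb E[x_1\cdots x_j]$ is a polynomial in $\theta$ of degree at most $j$, and*

$$|\mathcal K_j(\theta)|\le e^j\big(|\theta|+\sqrt{j/M}\big)^j.$$

*Proof.* The number $\binom Mj\mathcal K_j(\theta)$ is the coefficient of $z^j$ in

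$$(1+z)^{M(1+\theta)/2}(1-z)^{M(1-\theta)/2}.$$

Binomial expansion gives the claim about the degree. On $|z|=s$, pairing factors $1+z$ with factors $1-z$ bounds the modulus by $\exp(Ms^2/2+M|\theta|s)$.

Put $b=|\theta|+\sqrt{j/M}$ and $s=j/(Mb)$. The exponent is then at most $j$. Cauchy's estimate and $\binom Mj\ge(M/j)^j$ give the bound. ∎

**The two distributions.** Let $n=\min\{k,\lceil\log_4(2T)\rceil\}$, and take $\nu$ from Lemma 4. Its positive and negative parts have the same mass $Z\in[1,C_0]$. Let $\nu_+$ and $\nu_-$ be these parts divided by $Z$.

Let $h$ be the largest multiple of $2/M$ not exceeding

$$h_0=\min\Big\{\frac1{100\sqrt{kn}},\ \frac2B\Big\}.$$

The condition on $M$ gives $2/M\le h_0$, so $h\ge h_0/2$. Put $a=Bh/2$. Then

$$a\le1,\qquad 1/a\le2+400\sqrt{kn}/B.\tag{13}$$

Let $\bar Q$ be the average of $\mathbb E_{J\sim\nu_+}Q(aJ)$ and $\mathbb E_{J\sim\nu_-}Q(aJ)$. Since $|Q(u)|\le|u|$, we have $|\bar Q|\le C_0$. Also $Q(1)<-1/4$ and $Q(-1)>1/4$. We can therefore choose $u_0\in\{\pm1\}$ and $\alpha\in[1/(1+4C_0),1]$ such that

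$$\alpha\bar Q+(1-\alpha)Q(u_0)=0.\tag{14}$$

Under $\mathcal D_\pm$, the label is $1$. With probability $1-\alpha$, the input is $(2u_0/B)\mathbf 1$. Otherwise we draw $J\sim\nu_\pm$ and take $x$ uniform among the sign vectors with mean $\theta=hJ$. Such vectors exist because $M$ is even, $\theta$ is a multiple of $2/M$, and $|\theta|\le0.03\sqrt{n/k}<1$.

**The algorithm cannot distinguish them.** Let $d_{\rm TV}$ be the total variation distance between the two laws of $(x_1,\dots,x_k)$. The common component contributes nothing to it. Fourier expansion on $\{\pm1\}^k$ and Cauchy–Schwarz give

$$(2d_{\rm TV})^2\le\sum_{j=1}^k\binom kj\big(\mathbb E_{\nu_+}\mathcal K_j(hJ)-\mathbb E_{\nu_-}\mathcal K_j(hJ)\big)^2.$$

The terms with $j\le2n$ vanish by Lemmas 4 and 5. In particular, $d_{\rm TV}=0$ if $n=k$. For $j>2n$, Lemma 5 and $\binom kj\le(ek/j)^j$ give

$$\binom kj\mathcal K_j(\theta)^2\le\Big(2e^3\Big(\frac{k\theta^2}j+\frac kM\Big)\Big)^j\le\big(2e^3(0.00045+0.005)\big)^j\le4^{-j}.$$

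Thus $d_{\rm TV}\le4^{-n}$. For either value of $n$, we obtain $Td_{\rm TV}\le1/2$.

Both distributions are invariant under permutations of the coordinates. The values at any $k$ distinct, adaptively chosen coordinates therefore have the law of $(x_1,\dots,x_k)$. By coupling the samples one at a time, the two laws of $\hat w$ are within total variation distance $1/2$.

**No point is good for both.** Put $u=\frac B{2M}\sum_vx_v$ and $t(w)=\frac2{BM}\sum_vw_v\in[-2,2]$, and define $\Psi_\pm(t)=\mathbb E_{\mathcal D_\pm}\psi(tu)$. By convexity and permutation invariance,

$$F_\pm(w)\ge\Psi_\pm(t(w)),$$

with equality for constant vectors $w$.

We have $\Psi_\pm'(1)=\mathbb E_{\mathcal D_\pm}Q(u)$. By (14) and item 3 of Lemma 4,

$$\Psi_-'(1)=-\Psi_+'(1)\ge g:=\frac{e^{-\pi^2/a}}{C_0(1+4C_0)}.$$

For $t\in[1/2,3/2]$, we have $\Psi_\pm''(t)\le\sup_uu^2e^{-|u|/2}<3$. Since $g\le1$, this gives

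$$\Psi_+(1+g/3)\le\Psi_+(1)-g^2/6.$$

By convexity, $\Psi_+(t)\ge\Psi_+(1)$ for all $t\le1$. So every $w$ with $t(w)\le1$ has excess risk at least $g^2/6$ under $\mathcal D_+$. In the same way, every $w$ with $t(w)>1$ has excess risk at least $g^2/6$ under $\mathcal D_-$.

The total variation bound gives $\mathbb P_+(t(\hat w)\le1)+\mathbb P_-(t(\hat w)>1)\ge1/2$. Under one of the two distributions, the expected excess risk is therefore at least $g^2/24$. Inequality (13) and $n=O(\min\{k,\log T\})$ complete the proof. ∎
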